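# Optimal Localized Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which gating functions can be used in localized boosting, and at what cost. To an arbitrary class of positive gates we attach one scale-sensitive number, its *focusing dimension* $N(\gamma)$. Mixtures of arbitrarily many experts admit margin bounds if and only if $N$ and the fat-shattering dimension of the log-gates are finite at every scale. A weak learner that has edge $\gamma$ under a gate of its own choice, however small the mass of that gate, can be boosted to error $\epsilon$ with $\Theta(N\log(1/\epsilon))$ calls. For experts of sufficiently large dimension $d_{\mathcal H}$, the sample complexity is $\Theta(Nd_{\mathcal H}/\epsilon)$. Both bounds are tight for every gate class, in the worst case over experts and up to a constant factor in $\gamma$. The main tool is an analogue of Forster's transform for arbitrary families of positive functions. We also give a polynomial-time incremental booster, and we compute $N$ for Gaussian and softmax gates to within a factor of eight in every dimension.

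## 1 INTRODUCTION

The cost of boosting with constant weights is well understood. Given a weak learner with edge $\gamma$, error $\epsilon$ can be reached with $\Theta(\gamma^{-2}\log(1/\epsilon))$ calls [11]. For a base class of dimension $d_{\mathcal H}$, it can be reached with $\Theta(\gamma^{-2}d_{\mathcal H}/\epsilon)$ examples [17]. The generalization error of a vote is controlled by its margins, whatever the number of voters [23].

Meir, El-Yaniv and Ben-David [20] proposed letting the weights depend on the input, which turns the vote into a mixture of experts. They proved a margin bound independent of the number of experts for gates that are piecewise constant, or Lipschitz and bounded away from zero. They also asked for a characterization of the gates that are good for both representation and optimization. Later bounds for mixtures of experts add up the complexities of the experts [5, 13], or grow logarithmically with their number when the gates vary by a bounded factor over the domain [2]. To our knowledge, no necessary and sufficient condition on a class of gates has been given. Nor is it known how many rounds of boosting a given class requires.

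The difficulty is the normalization. The weights of a mixture are its gates divided by their sum. This sum is unknown, differs from one mixture to another, and may vary over many orders of magnitude. A large margin therefore guarantees only that some expert has an edge under some gate, and that gate may carry almost none of the probability mass.

In this work we show that one property of the gate class, the focusing dimension, takes over the role of $\gamma^{-2}$ in all three classical results. No smoothness is assumed, and the gates need not be bounded away from zero. The key step is a balancing theorem: for any distribution on a sample, a single normalizer spreads out all the gates of the class at once. This normalizer can stand in for the unknown one, both in the analysis of generalization and in the boosting algorithm. For constant gates we recover the classical bounds. For Gaussian gates of width $s$ on a ball of fixed dimension $d$, the focusing dimension is of order $s^{-d}\gamma^{-2}$, whereas bounds that use the smallest value of a gate are exponential in $s^{-2}$.

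Section 2 introduces the dimension, proves the balancing theorem, and derives the generalization bounds and their converses. Section 3 presents two boosting algorithms and the lower bound on the number of calls. Section 4 evaluates the dimension for specific gates, and Section 5 lists open questions.

## 2 GENERALIZATION BOUNDS FOR ARBITRARY GATES

Let $\mathcal H$ be a class of *experts* $h:\mathcal X\to[-1,1]$, and let $\mathcal G$ be a nonempty class of *gates* $g:\mathcal X\to(0,\infty)$. We assume that $\mathcal G$ is closed under multiplication by positive constants. For softmax gates this means that the bias is free. Write $\mathrm{cone}(\mathcal G)$ for the set of nonempty finite sums of gates.

A *router* is a finite family $\beta_j=g_j/Z$, where $g_j\in\mathcal G$ and $Z=\sum_jg_j$. As in [20], we study the class
$$
\mathrm{co}_{\mathcal G}(\mathcal H)=\Big\{\sum_j\beta_jh_j:\ (\beta_j)\text{ a router},\ h_j\in\mathcal H\Big\},
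$$
in which the number of terms is unrestricted.

We first fix some notation. The dimension $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $m$ for which there are points $x_1,\dots,x_m$ and levels $r_1,\dots,r_m$ with the following property: for every $\sigma\in\{\pm1\}^m$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-r_i)\ge\gamma$ for all $i$. Its supremum over $\gamma>0$ is the pseudo-dimension. We write $d_{\mathcal H}$ for the pseudo-dimension of $\mathcal H$, and $d_{\mathcal G}$ for the common pseudo-dimension of $\mathcal G$ and $\log\mathcal G$.

Throughout, $0<\gamma<1$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides polylogarithmic factors. The usual measurability conditions are assumed.

**Definition 1** *A sequence $x_1,\dots,x_n$, with repetitions allowed, is $\gamma$-focused if for every nonzero $w\in[0,\infty)^n$ there is a gate $g\in\mathcal G$ with*
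$$
\Big(\sum_iw_i^2g(x_i)^2\Big)^{1/2}>\gamma\sum_iw_ig(x_i).
$$
*The focusing dimension $N(\gamma)$ of $\mathcal G$ is the supremum of the lengths of $\gamma$-focused sequences.*

The effective sample size of a weight vector $v$ is $\|v\|_1^2/\|v\|_2^2$. A sequence is thus focused if, however its points are reweighted, some gate sees effectively fewer than $\gamma^{-2}$ of them. We always have $N(\gamma)\ge\lceil\gamma^{-2}\rceil-1$, with equality for constant gates.

The next three lemmas translate the definition into statements about routers.

**Lemma 1** *A sequence $x_1,\dots,x_n$ is $\gamma$-focused if and only if there are a router $(\beta_j)$ and vectors $e_j\in[0,1]^n$ with $\|e_j\|_2\le1$ such that $\sum_j\beta_j(x_i)e_j(i)>\gamma$ for every $i$.*

**Proof** The condition on the router is equivalent to
$$
\sum_jg_j(x_i)\,(e_j(i)-\gamma)>0\qquad\text{for all }i. \tag{1}
$$
If (1) holds, multiply by $w_i$ and sum over $i$. Some $j$ contributes a positive term, and by Cauchy–Schwarz $g_j$ satisfies the inequality of Definition 1.

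Conversely, suppose the sequence is focused. For each $w$ in the probability simplex there are a gate $g$ and a nonnegative unit vector $e$ with $\sum_iw_ig(x_i)(e(i)-\gamma)>0$. This condition is open in $w$, so finitely many pairs $(g_j,e_j)$ serve the whole simplex. By the minimax theorem, some convex combination of the vectors $(g_j(x_i)(e_j(i)-\gamma))_i$ is positive in every coordinate. Absorbing its nonzero coefficients into the gates gives (1). ■

**Lemma 2** *Take any points $x_1,\dots,x_n$, any router, and vectors $e_j\in[0,1]^n$ with $\|e_j\|_2\le1$. Put $v_i=\sum_j\beta_j(x_i)e_j(i)$. Then $N(\gamma)\ge\gamma^{-2}\sum_iv_i^2-n$.*

**Proof** Let $k_i$ be the largest integer strictly below $v_i^2/\gamma^2$, with $k_i=0$ if $v_i=0$. Form a new sequence with $k_i$ copies of $x_i$, and give $e_j$ the entry $e_j(i)/\sqrt{k_i}$ at each copy. The new vectors have norm at most one, and $v_i/\sqrt{k_i}>\gamma$. By Lemma 1, $N(\gamma)\ge\sum_ik_i\ge\sum_i(v_i^2/\gamma^2-1)$. ■

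Now fix points $x_1,\dots,x_m$ and a strictly positive probability vector $\mu$ on $\{1,\dots,m\}$. We identify functions on $\mathcal X$ with their vectors of values on these points, and multiply vectors coordinatewise. For $u\ge0$, define
$$
\|u\|_{\mu,n}=\max\big\{\mathbf E_\mu[ue]:\ e\in[0,1]^m,\ \mathbf E_\mu[e^2]\le1/n\big\}. \tag{2}
$$
The ratio $\|u\|_{\mu,n}/\mathbf E_\mu u$ is small when the mass of $u$ is spread out.

**Lemma 3** *If $n=N(\gamma)<\infty$, then every router satisfies $\sum_j\|\beta_j\|_{\mu,n}\le2\gamma$.*

**Proof** Draw indices $I_1,\dots,I_n$ independently from $\mu$, and put $B_j=(\sum_l\beta_j(I_l)^2)^{1/2}$. Apply Lemma 2 to the drawn points and the unit vectors $(\beta_j(I_l)/B_j)_l$. It gives $\sum_lv_l^2\le2\gamma^2n$, and therefore
$$
\sum_jB_j=\sum_lv_l\le\sqrt2\,\gamma n.
$$
Let $e_j$ attain the maximum in (2) for $u=\beta_j$. By Cauchy–Schwarz and $e_j\le1$,
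$$
B_j\ge\sum_l\frac{\beta_j(I_l)e_j(I_l)}{\big(1+\sum_{k\ne l}e_j(I_k)^2\big)^{1/2}}.
$$
In each term the numerator and denominator are independent, and the sum in the denominator has mean at most one. Jensen's inequality gives $\mathbf EB_j\ge n\|\beta_j\|_{\mu,n}/\sqrt2$. Summing over $j$ proves the claim. ■

Lemma 3 says that the gates of a router are spread out on average, after division by their own sum. We now find one normalizer that spreads out every gate in the class. Let $W$ be the closure in $\mathbb R^m$ of $\{1/Z:Z\in\mathrm{cone}(\mathcal G)\}$.

**Theorem 1 (Balancing)** *If $n=N(\gamma)<\infty$, there is a nonzero $w\in W$ such that*
$$
\|wg\|_{\mu,n}\le2\gamma\,\mathbf E_\mu[wg]\qquad\text{for all }g\in\mathcal G.
$$

**Proof** The idea is to build a router that uses only those gates that it spreads out least.

Consider finitely many gates $g_1,\dots,g_k$. For $\lambda$ in the probability simplex, put
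$$
Z_\lambda=\sum_j\lambda_jg_j,\qquad \phi_j(\lambda)=\frac{\|g_j/Z_\lambda\|_{\mu,n}}{\mathbf E_\mu[g_j/Z_\lambda]}.
$$
The functions $\phi_j$ are continuous, because the gates are positive. Map $\lambda$ to the face of the simplex spanned by the indices that maximize $\phi_j(\lambda)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\lambda$.

For the indices with $\lambda_j>0$, let $\beta_j=\lambda_jg_j/Z_\lambda$. All these indices are maximizers, and $\sum_j\mathbf E_\mu\beta_j=1$. By Lemma 3,
$$
\max_{j\le k}\phi_j(\lambda)=\sum_j\mathbf E_\mu[\beta_j]\,\phi_j(\lambda)=\sum_j\|\beta_j\|_{\mu,n}\le2\gamma.
$$
Thus every positive multiple of $1/Z_\lambda$ works for $g_1,\dots,g_k$.

Finally, the inequality for each gate defines a closed subset of the compact set $\{w\in W:\|w\|_1=1\}$. We have shown that these subsets have the finite intersection property, so they have a common point. ■

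**Corollary 1** *If $n=N(\gamma/16)<\infty$, there is a nonzero $w\in W$ with the following property. For every gate $g$ scaled so that $\mathbf E_\mu[wg]=8/(\gamma n)$, the vector $e_g=\min(1,wg)$ satisfies*
$$
\mathbf E_\mu[e_g^2]\le1/n,\qquad \mathbf E_\mu[wg-e_g]\le1/n. \tag{3}
$$

**Proof** Take $w$ from Theorem 1 at scale $\gamma/16$, so that $\|wg\|_{\mu,n}\le1/n$. Put $s=(n\mathbf E_\mu e_g^2)^{1/2}$. If $s>1$, then $e_g/s$ is admissible in (2), and $\mathbf E_\mu[wg\,e_g/s]\ge s/n>1/n$. This is a contradiction. Hence $e_g$ itself is admissible, which is the first inequality. The second follows from $wg-e_g\le wg\,e_g$. ■

**Remark 1** Forster [10] showed that vectors in general position can be normalized by a single quadratic form so that they are spread out in every direction. For degenerate data one passes to a subspace [9]. Theorem 1 is an analogue with no linear structure, and the possible zeros of $w$ correspond to the passage to a subspace. A fixed point of normalized weights was used for a different purpose, to equalize the losses on several source distributions, by Mansour, Mohri and Rostamizadeh [19].

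We recall two covering bounds.

**Lemma 4** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions, and let $0<t<1$.*

*(i) ([21]) Under any probability measure, a subset of $\mathcal F$ that is $t$-separated in $L_2$ has log-cardinality at most $C\,\mathrm{fat}_{ct}(\mathcal F)\log(2/t)$.*

*(ii) ([3]) On any $m$ points, $\mathcal F$ has a $t$-cover in the maximum norm of log-cardinality at most $C(1+\mathrm{fat}_{ct}(\mathcal F))\log^2(2m/t)$.*

Let $\sigma_i$ be independent uniform signs. Part (i) has two standard consequences, by Dudley's entropy integral and by the maximal inequality for a finite class, respectively:
$$
\mathbf E\sup_{h\in\mathcal H}\sum_i\sigma_ib_ih(x_i)\le C\sqrt{d_{\mathcal H}}\,\|b\|_2, \tag{4}
$$
$$
\mathbf E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(x_i)\le t+C\sqrt{\mathrm{fat}_{ct}(\mathcal F)\log(2/t)/m}. \tag{5}
$$

**Theorem 2** *For every $\mathcal G$ and $\mathcal H$, with $n=N(\gamma/16)$,*
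$$
\mathrm{fat}_\gamma(\mathrm{co}_{\mathcal G}(\mathcal H))\le C\,n\,(d_{\mathcal H}+d_{\mathcal G}\log n).
$$

**Proof** We may assume that $n$ is finite. Let $x_1,\dots,x_m$ be $\gamma$-shattered at levels $r_i$, which necessarily lie in $[-1,1]$. Let $\mu$ be uniform, and take $w$ from Corollary 1. Note that $w$ does not depend on the labeling.

Given $\sigma$, take a mixture $f=\sum_jg_jh_j/Z$ with $\sigma(f-r)\ge\gamma$ at every point. Multiplying by $wZ$ and averaging gives
$$
\sum_j\mathbf E_\mu\big[wg_j\,(\sigma(h_j-r)-\gamma)\big]\ge0.
$$
Some pair $(g,h)$ contributes a nonnegative term. After scaling $g$ as in Corollary 1, we have $\mathbf E_\mu[wg\,\sigma(h-r)]\ge8/n$. Since $|h-r|\le2$, (3) gives $\mathbf E_\mu[e_g\sigma(h-r)]\ge6/n$.

Let $\mathcal E$ be a maximal subset of the vectors $e_g$ that is $1/n$-separated in $L_2(\mu)$. For $e\in\mathcal E$, define
$$
Y_e(\sigma)=\sup_{h\in\mathcal H}\mathbf E_\mu[e\,\sigma(h-r)].
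$$
Replacing $e_g$ by a nearest member of $\mathcal E$ costs at most $2/n$. Hence
$$
\text{for every }\sigma\text{ there is }e\in\mathcal E\text{ with }Y_e(\sigma)\ge4/n. \tag{6}
$$

Each coordinate $e_g(i)$ is a nondecreasing 1-Lipschitz function of $\log g(x_i)$. Such maps do not increase fat-shattering dimensions, so Lemma 4(i) gives
$$
\log|\mathcal E|\le\Lambda:=C\,\mathrm{fat}_{c/n}(\log\mathcal G)\log(2n).
$$

Now take $\sigma$ uniformly at random. Changing $\sigma_i$ changes $Y_e$ by at most $4e(i)/m$, and the squares of these numbers sum to at most $16/(nm)$. By McDiarmid's inequality,
$$
\mathbf P[Y_e\ge\mathbf EY_e+2/n]\le\exp(-m/(2n)).
$$
Comparing the union bound with (6), we find that
$$
m\le2n\Lambda\qquad\text{or}\qquad\max_{e\in\mathcal E}\mathbf EY_e>2/n. \tag{7}
$$
The first alternative gives $m\le Cnd_{\mathcal G}\log n$. The levels $r_i$ do not affect $\mathbf EY_e$, so (3) and (4) give $\mathbf EY_e\le C\sqrt{d_{\mathcal H}/(nm)}$. The second alternative therefore gives $m\le Cnd_{\mathcal H}$. ■

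The margin bounds of [6] hold for any class $\mathcal F$, with complexity term $\mathrm{fat}_{\gamma/16}(\mathcal F)\log^2m$. Substituting Theorem 2 gives the following.

**Corollary 2** *Let $S$ consist of $m\ge2$ independent examples from a distribution $D$, and let $n=N(c\gamma)$. With probability at least $1-\delta$, every $f\in\mathrm{co}_{\mathcal G}(\mathcal H)$ satisfies*
$$
\mathbf P_D[\mathrm{sgn}f(X)\ne Y]\le\mathbf P_S[Yf(X)<\gamma]+C\left(\frac{n(d_{\mathcal H}+d_{\mathcal G}\log n)\log^2m+\log(1/\delta)}{m}\right)^{1/2}.
$$
*When the empirical term is zero, the exponent $1/2$ may be replaced by $1$.*

We can now characterize the gates that admit bounds independent of the number of experts. Here $\{\pm1\}$ denotes the two constant experts.

**Theorem 3** *For any gate class $\mathcal G$, the following are equivalent.*

*(a) $N(\gamma)$ and $\mathrm{fat}_\gamma(\log\mathcal G)$ are finite for every $\gamma$.*

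*(b) Whenever $\mathcal H$ has finite fat-shattering dimension at every scale, so does $\mathrm{co}_{\mathcal G}(\mathcal H)$.*

*(c) For every $\gamma$, the sets on which $\mathrm{co}_{\mathcal G}(\{\pm1\})$ realizes all labelings with margin $\gamma$ have bounded size.*

If (a) fails, the gates alone can therefore fit arbitrarily many random labels with a fixed margin, and no distribution-free margin bound is possible.

**Proof** Assume (a). In (7), $\Lambda$ is finite and independent of $m$. By the contraction principle, $\mathbf EY_e$ is at most the left side of (5) for $\mathcal F=\mathcal H$. Taking $t=1/n$ there shows that the second alternative of (7) also bounds $m$. This proves (b), and (b) clearly implies (c).

Suppose that $\log\mathcal G$ $\gamma$-shatters a set, using gates $g_\sigma$. Then the mixture $(g_\sigma-g_{-\sigma})/(g_\sigma+g_{-\sigma})$ realizes $\sigma$ with margin $\tanh\gamma$. So (c) fails if $\mathrm{fat}_\gamma(\log\mathcal G)=\infty$.

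Suppose finally that $N(\gamma)=\infty$. Take a $\gamma$-focused sequence of arbitrarily large length $n$, and the router of Lemma 1. The class
$$
\mathcal F=\Big\{\sum_jt_j\beta_j:\ |t_j|\le1\Big\}
$$
lies in $\mathrm{co}_{\mathcal G}(\{\pm1\})$, as one sees by splitting $g_j$ into $(1\pm t_j)g_j/2$. By Khintchine's inequality and Lemma 1, its Rademacher average on the sequence is
$$
\frac1n\sum_j\mathbf E\Big|\sum_i\sigma_i\beta_j(x_i)\Big|\ \ge\ \frac1{\sqrt2\,n}\sum_j\Big(\sum_i\beta_j(x_i)^2\Big)^{1/2}>\frac\gamma{\sqrt2}.
$$
By (5) with $t=\gamma/2$, the dimension $\mathrm{fat}_{c\gamma}(\mathcal F)$ grows without bound with $n$. The class $\mathcal F$ is convex and symmetric. Replacing the shattering functions $f_\sigma$ by $(f_\sigma-f_{-\sigma})/2$ therefore moves all the levels to zero, and (c) fails. ■

We next show that Theorem 2 is tight for every gate class. In our lower bounds the experts may read an additional feature that the gates ignore. Some such allowance is needed, since $\mathcal X$ could be a single point. It does not change $N$, because Definition 1 permits repetitions.

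**Theorem 4** *Suppose that $\mathcal G$ has a $\gamma$-focused sequence of length $n$, and let $d_0\ge C\log(2n)$. There is a class $\mathcal H$ on $\mathcal X\times\mathbb N$ with $d_{\mathcal H}\le d_0$ such that $\mathrm{co}_{\mathcal G}(\mathcal H)$ realizes all labelings of at least $nd_0/C$ points with margin $\gamma/C$.*

**Proof** Let $k$ be a positive integer, let $m=nk$, and put
$$
Q=\{z\in\mathbb R^m:\|z\|_\infty\le1,\ \|z\|_2\le\sqrt k\}.
$$
We first find few sign vectors whose convex hull contains a multiple of $Q$. Such an inclusion is known for random sign vectors [14], and we give a short derivation.

The support function of $Q$ is $K(v)=\inf_{v=v'+v''}(\|v'\|_1+\sqrt k\|v''\|_2)$. Montgomery-Smith [22] proved that, for an absolute constant $A$ and every $v$,
$$
\mathbf P[\langle\sigma,v\rangle\ge K(v)/A]\ge p:=A^{-1}\exp(-Ak).
$$
By the $\epsilon$-net theorem [15], some set $V$ of at most $C(m/p)\log(2/p)$ sign vectors meets every half-space of probability at least $p$. Comparing support functions gives $\mathrm{conv}(V)\supseteq Q/A$. Since $\log_2|V|\le C(k+\log(2n))$, we can choose $k\ge d_0/C$ with $|V|\le2^{d_0}$.

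Take $x_i$, $\beta_j$ and $e_j$ from Lemma 1. Use the additional feature to make $m$ distinct points $(i,l)$, where $l\le k$ and $(i,l)$ lies over $x_i$. Let $\mathcal H$ consist of the vectors of $V$, extended arbitrarily to the rest of the domain.

For any labeling $y$, the vector $z_j(i,l)=y_{il}e_j(i)$ lies in $Q$. So $z_j/A$ is a convex combination $\sum_h\lambda_{jh}h$ of experts. The mixture that attaches the gate $\lambda_{jh}g_j$ to $h$, for each nonzero $\lambda_{jh}$, has margin $\sum_j\beta_j(x_i)e_j(i)/A>\gamma/A$ at $(i,l)$. ■

**Remark 2** Consider the distributions that some mixture classifies with margin $\gamma$. At fixed confidence, their sample complexity is $\Theta(V_\gamma/\epsilon)$, where $V_\gamma$ is the size of the largest set on which all labelings are realized with margin $\gamma$. This is the optimal PAC bound for partial concept classes [1]. For constant gates, $V_\gamma$ is the $\gamma$-VC dimension of [4, 8].

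Let $\gamma<1/C$ and $d_0\ge Cd_{\mathcal G}\log N(\gamma/16)$. By Theorems 2 and 4, the worst sample complexity over expert classes with $d_{\mathcal H}\le d_0$ lies between
$$
c\,N(C\gamma)\,d_0/\epsilon\qquad\text{and}\qquad C\,N(\gamma/16)\,d_0/\epsilon.
$$

## 3 THE BOOSTING ALGORITHMS

We turn to constructing a classifier one expert at a time. In this section $\gamma\le1/2$.

**Definition 2** *A $\gamma$-local weak learner for a sample $(x_i,y_i)_{i\le m}$ receives nonzero weights $q\in[0,\infty)^m$ and returns $(g,h)\in\mathcal G\times\mathcal H$ with*
$$
\sum_iq_ig(x_i)\,y_ih(x_i)\ge\gamma\sum_iq_ig(x_i).
$$
*It is a $\gamma$-local weak learner for $D$ if it does so on almost every sample from $D$.*

Such a pair exists whenever a mixture has margin $\gamma$ on the sample, by the averaging used in the proof of Theorem 2. Theorem 7 below gives a converse.

Nothing is promised about the mass of the gate. One could treat $gh$ as a confidence-rated hypothesis and apply the algorithm of [24], but the progress guaranteed in a round would then vanish with that mass. The algorithm of Figure 1 avoids this by balancing the gates before each call.

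> **The Balanced Booster**
>
> 1. Set $n=N(\gamma/16)$, $T=\lceil n\ln(11/\epsilon)\rceil$ and $M_0=0$.
> 2. For $t=1,\dots,T$:
>    - (a) Let $\mu(i)\propto\exp(-M_{t-1}(x_i,y_i))$, and take $w$ from Corollary 1.
>    - (b) Call the weak learner with $q=\mu w$ to obtain $(g_t,h_t)$. Scale $g_t$ so that $\mathbf E_\mu[wg_t]=8/(\gamma n)$.
>    - (c) Choose $Z_t\in\mathrm{cone}(\mathcal G)$ such that $\rho_t=\min(1,g_t/Z_t)$ satisfies $\mathbf E_\mu\exp(-\rho_t(yh_t-\gamma/2))\le1-1/n$.
>    - (d) Set $M_t(x,y)=M_{t-1}(x,y)+\rho_t(x)(yh_t(x)-\gamma/2)$.
> 3. Output the sign of $F=\sum_t\rho_th_t$.

Figure 1: Boosting with the optimal number of calls

**Theorem 5** *Given a $\gamma$-local weak learner for $D$, the Balanced Booster makes $T=\lceil N(\gamma/16)\ln(11/\epsilon)\rceil$ calls. With probability at least $1-\delta$ its error is at most $\epsilon$, for a sample size*
$$
m=\tilde O\left(\frac{T\,\big(d_{\mathcal H}+d_{\mathcal G}N(c\gamma)/\gamma\big)+\log(1/\delta)}{\epsilon}\right).
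$$

**Proof** We first show that step (c) can be carried out. Put $z=e_{g_t}(yh_t-\gamma/2)$. The weak learner guarantees $\mathbf E_\mu[wg_t(yh_t-\gamma/2)]\ge4/n$. Since $-5/4\le yh_t-\gamma/2\le1$, (3) gives
$$
\mathbf E_\mu z\ge\frac3n,\qquad\mathbf E_\mu z^2\le\frac{25}{16n}.
$$
For $z\ge-5/4$ we have $\exp(-z)\le1-z+z^2$, and so $\mathbf E_\mu\exp(-z)<1-1/n$. This inequality is strict and $w\in W$. Hence any $Z_t$ with $1/Z_t$ close enough to $w$ satisfies (c).

It follows that $\frac1m\sum_i\exp(-M_T(x_i,y_i))\le\exp(-T/n)$. By Markov's inequality,
$$
\mathbf P_S[M_T<1]\le\exp(1-T/n)\le\epsilon/4. \tag{8}
$$

To pass from $S$ to $D$, we must control the weights $\rho_t$, whose normalizers may contain any number of gates. Put $\xi=1/(16T)$ and $\ell=\ln(1/\xi)$. Let $\mathcal L$ consist of the functions $\ln(g/Z)$, with $g\in\mathcal G$ and $Z\in\mathrm{cone}(\mathcal G)$, clipped to $[-\ell,0]$. We claim that for $0<s\le1$,
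$$
\mathrm{fat}_s(\mathcal L)\le(1+\ell/s)\,\mathrm{fat}_{s/5}(\mathrm{co}_{\mathcal G}(\{\pm1\})). \tag{9}
$$
Indeed, the levels of an $s$-shattered set lie in $[-\ell+s,-s]$. At least a fraction $1/(1+\ell/s)$ of them lie within $s/2$ of a single number $r$. At the corresponding points, the unclipped functions $\ln(g/Z)-r$ realize every labeling with margin $s/2$. The mixtures $(g-e^rZ)/(g+e^rZ)$ then do so with margin $\tanh(s/4)\ge s/5$. This proves (9).

Fix $2m$ labeled points. On these points take a $\gamma/32$-cover of $\mathcal L$ and a $[-1,1]$-valued $\gamma/8$-cover of $\mathcal H$. By (9), Theorem 2 and Lemma 4(ii), the number of ways to choose $T$ elements of each is $\exp(\Gamma)$, where
$$
\Gamma=\tilde O\big(T(d_{\mathcal H}+d_{\mathcal G}N(c\gamma)/\gamma)\big).
$$
Exponentiate the first cover. For any possible output of the algorithm, we obtain approximations $\rho_t'$ and $h_t'$ with
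$$
|\rho_t'-\rho_t|\le\gamma\rho_t/16+2\xi,\qquad|h_t'-h_t|\le\gamma/8.
$$
The function $M'=\sum_t\rho_t'(yh_t'-\gamma/4)$ differs from $\sum_t\rho_t(yh_t-\gamma/4)$ by at most $\frac\gamma4\sum_t\rho_t+\frac14$. Therefore
$$
M_T-\tfrac14\le M'\le yF+\tfrac14.
$$
The set $\{M'<1/2\}$ thus contains every point with $yF\le0$ and no point with $M_T\ge1$. There are at most $\exp(\Gamma)$ such sets.

We finish by symmetrization. Suppose the output has error above $\epsilon$, and $m\ge8/\epsilon$. With probability at least $1/2$, it errs on at least $\epsilon m/2$ points of a second independent sample. By (8), one of our sets then has at most $\epsilon m/4$ points in the first sample and at least $\epsilon m/2$ in the second.

For a fixed set of $k$ points, this requires $k\ge\epsilon m/2$ and an imbalance of at least $k/3$. Under random swaps of corresponding points of the two samples, Hoeffding's inequality bounds its probability by $\exp(-k/18)\le\exp(-\epsilon m/36)$. The failure probability is therefore at most $2\exp(\Gamma-\epsilon m/36)$. ■

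No way of combining the experts does better, even if it uses arbitrary functions of $x$ as weights. The following theorem extends Freund's lower bound [11], whose use of independent noisy copies of the label we follow.

**Theorem 6** *Let $\gamma<1/4$ and $\epsilon<1/8$, and suppose that $\mathcal G$ has a $4\gamma$-focused sequence of length $n$. There are a finite set $\mathcal Z$, a finite expert class $\mathcal H$ on $\mathcal X\times\mathcal Z$, and a distribution $D$ with the following properties. A member of $\mathrm{co}_{\mathcal G}(\mathcal H)$ has margin $\gamma$ on the support of $D$. Any classifier of error at most $\epsilon$ that is a function of $x$ and of the values of $T$ fixed experts has*
$$
T\ge3n\ln\frac1{8\epsilon}.
$$

**Proof** Take $x_i$, $\beta_j$ and $e_j$ from Lemma 1 at scale $4\gamma$. Draw $i\in\{1,\dots,n\}$ and $y\in\{\pm1\}$ uniformly. Given these, draw independent signs $z_{jl}$, $l\le k$, with means $ye_j(i)/2$. Call the resulting law of $((x_i,z),y)$ $P$. The experts are the coordinates $z_{jl}$.

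The mixture $f=\sum_j\beta_j(x)\frac1k\sum_lz_{jl}$ satisfies $\mathbf E[yf\mid i]>2\gamma$. For large $k$ we therefore have $P[yf<\gamma]\le\epsilon$. Let $D$ be $P$ conditioned on $yf\ge\gamma$. A classifier with error at most $\epsilon$ under $D$ has error at most $2\epsilon$ under $P$.

Suppose the classifier is given $i$ and $T$ distinct coordinates $z_{j_tl_t}$. Given $i$, the laws of these coordinates under the two labels have Bhattacharyya coefficient $\prod_t(1-e_{j_t}(i)^2/4)^{1/2}$. By Le Cam's inequality, the conditional error is at least a quarter of the square of this coefficient. Since $1-u\ge\exp(-4u/3)$ on $[0,1/4]$, the conditional error is at least
$$
\tfrac14\exp\Big(-\tfrac13\sum_te_{j_t}(i)^2\Big).
$$
The sum in the exponent has average at most $T/n$ over $i$. Jensen's inequality gives $2\epsilon\ge\frac14\exp(-T/(3n))$. ■

The Balanced Booster solves a fixed-point problem in each round, and its weights $\rho_t$ need not belong to $\mathcal G$. If more calls are allowed, a simple algorithm avoids both drawbacks. As in LocBoost [20], each round replaces the current mixture $f$ by $(1-\beta)f+\beta h$ for a local weight $\beta$.

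Let $B\ge1$ bound the ratios $g(x_i)/g(x_l)$ for the gates returned. The algorithm depends on $B$ only through $\log B$, which is at most proportional to the number of bits in the gate values when these are given as fractions.

> **The Incremental Booster**
>
> 1. Set $L=\lfloor\log_2(3B)\rfloor+1$ and $\tau=\gamma^2/(256\ln(mL))$. Set $Z_i=p_i=1$ for all $i$. At all times let $k_i=\lfloor\log_2Z_i\rfloor$.
> 2. While $\min_iZ_i<2$:
>    - (a) Call the weak learner with $q_i=p_i2^{-k_i}$ to obtain $(g_t,h_t)$.
>    - (b) Scale $g_t$ so that the numbers $b_i=g_t(x_i)/(\tau2^{k_i})$ have maximum $1$.
>    - (c) Multiply each $p_i$ by $1+\frac\gamma{16}b_i(\gamma-y_ih_t(x_i))$.
>    - (d) Add $g_t(x_i)$ to each $Z_i$. If $k_i$ changes, reset $p_i$ to $1$.
> 3. Output $f=\sum_tg_th_t/\sum_tg_t$.

Figure 2: Boosting in polynomial time

**Theorem 7** *The Incremental Booster stops after at most $512\,\gamma^{-2}mL\ln(mL)$ rounds. Each round uses one call and $O(m)$ arithmetic operations and evaluations. The output belongs to $\mathrm{co}_{\mathcal G}(\mathcal H)$ and has margin at least $\gamma/2$ on every example.*

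**Proof** Each round starts with some $Z_l<2$, and so ends with $Z_l<3$. Since $Z_i\le BZ_l$, we always have $0\le k_i<L$.

Call the rounds that start with $k_i=k$ the *epoch* $(i,k)$. During this epoch $Z_i$ grows by at most $2^k+\tau2^k$, so the values $b_i$ sum to at most $2/\tau$. Every round has $b_i=1$ for some $i$. There are therefore at most $2mL/\tau$ rounds.

By Definition 2, step (c) does not increase $\sum_ip_i$. Each reset increases it by at most one. Hence $0<p_i\le mL$ throughout. Applying $\ln(1+z)\ge z-z^2$ to the factors in one epoch gives
$$
\ln(mL)\ge\frac\gamma{16}\sum b_i(\gamma-y_ih_t(x_i))-\frac{\gamma^2}{64}\sum b_i,
$$
where the sums run over the rounds of the epoch. Equivalently,
$$
\sum g_t(x_i)\big(\tfrac34\gamma-y_ih_t(x_i)\big)\le\gamma2^k/16.
$$
Now add over the epochs of $i$. The right sides total at most $\gamma Z_i/8$, where $Z_i\ge2$ is the final value. This is at most $\gamma(Z_i-1)/4$. Since $\sum_tg_t(x_i)=Z_i-1$, we obtain $y_if(x_i)\ge\gamma/2$. ■

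By Corollary 2, a sample of size $\tilde O\big((N(c\gamma)(d_{\mathcal H}+d_{\mathcal G})+\log(1/\delta))/\epsilon\big)$ suffices for this output to have error at most $\epsilon$. Local weak learning thus implies strong learning in time polynomial in the focusing dimension and the other parameters.

The update in step (c) is the Prod rule of [7]. Each epoch is treated as a specialist in the sense of [12].

## 4 EXAMPLES OF GATE CLASSES

Upper bounds on $N$ are conveniently obtained from the *total sensitivity* [16]. Let $\kappa$ be the supremum of $\sum_j\max_i\beta_j(x_i)$ over all routers and all finite sets of points.

**Lemma 5** $N(\gamma)\le\kappa/\gamma^2$.

**Proof** For a focused sequence of length $n$, Lemma 1 and Cauchy–Schwarz give
$$
\gamma n<\sum_j\Big(\sum_i\beta_j(x_i)^2\Big)^{1/2}\le\sum_j\Big(\max_i\beta_j(x_i)\sum_i\beta_j(x_i)\Big)^{1/2}\le\sqrt{\kappa n}.\qquad■
$$

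**Corollary 3** *If $\mathcal G$ lies in a linear space of dimension $k$, then $N(\gamma)\le k/\gamma^2$ and $d_{\mathcal G}\le k$.*

**Proof** The probability vectors $(\beta_j(x_i))_j$ have a convex hull $P$ of dimension $r\le k-1$. Let $q$ be its centroid. If $r\ge1$, the Minkowski–Radon inequality says that $q-(p-q)/r\in P$ for every $p\in P$. The coordinates of this point are nonnegative, so $p\le(r+1)q$. The same conclusion is trivial for $r=0$. Hence $\kappa\le k$. The bound on the pseudo-dimension of a linear space is standard. ■

This covers the piecewise constant gates of [20]. It also covers the positive polynomials of a given degree on all of $\mathbb R^d$, with arbitrary coefficients. These have no common Lipschitz constant and no common lower bound, so neither assumption is necessary for margin bounds.

We next consider Gaussian gates, the type used in LocBoost, with a common width $s$. Put $K_s(x,v)=\exp(-\|x-v\|^2/(2s^2))$, and define the *capacity* of $\mathcal X\subseteq\mathbb R^d$ by
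$$
\frac1{\mathrm{Cap}_s(\mathcal X)}=\inf_\pi\ \mathbf E_{u,u'\sim\pi}K_s(u,u').
$$
Here $\pi$ ranges over probability measures on $\mathcal X$, and $u,u'$ are independent.

**Theorem 8** *Let $\mathcal X\subseteq\mathbb R^d$ be convex, and let $\mathcal G$ consist of the positive multiples of $K_s(\cdot,v)$ for $v\in\mathcal X$. For every $d$, every $s>0$ and every $\gamma\le1/3$,*
$$
\frac{\mathrm{Cap}_s(\mathcal X)}{8\gamma^2}\le N(\gamma)\le\frac{\mathrm{Cap}_s(\mathcal X)}{\gamma^2}.
$$

**Proof** Fix a router with centers $v_j$ and a finite set of points. Let $x_j$ maximize $\beta_j$ on this set. Put $a_j=\beta_j(x_j)$ and $u_j=(x_j+v_j)/2\in\mathcal X$. The normalizer and the scale factors cancel in the cross ratio, so
$$
\frac{\beta_j(x_l)\beta_l(x_j)}{a_ja_l}=\exp\Big(-\frac{\langle x_j-x_l,v_j-v_l\rangle}{s^2}\Big)\ge K_s(u_j,u_l)^2.
$$
The last step uses $\langle x,v\rangle\le\|(x+v)/2\|^2$. By the inequality of arithmetic and geometric means,
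$$
\sum_la_l=\frac12\sum_{j,l}\big(a_l\beta_j(x_l)+a_j\beta_l(x_j)\big)\ge\sum_{j,l}a_ja_lK_s(u_j,u_l)\ge\frac{(\sum_la_l)^2}{\mathrm{Cap}_s(\mathcal X)}.
$$
Thus $\kappa\le\mathrm{Cap}_s(\mathcal X)$, and Lemma 5 gives the upper bound.

For the lower bound, take any $\pi$ and put $E=\mathbf E_{u,u'\sim\pi}K_s(u,u')$. Draw $n=\lfloor1/E\rfloor+1$ independent points $u_i$ from $\pi$, and use the gates $K_s(\cdot,u_i)$. Then
$$
\mathbf E[1/\beta_i(u_i)]=1+(n-1)E\le2.
$$
By Jensen's inequality, some outcome has $\sum_i\beta_i(u_i)^2\ge n/4$. Apply Lemma 2 with the coordinate vectors as $e_j$. This gives
$$
N(\gamma)\ge n\Big(\frac1{4\gamma^2}-1\Big)\ge\frac1{8\gamma^2E}.\qquad■
$$

**Remark 3** Let $\mathcal X$ be the unit ball, with $d$ fixed and $s\le1$. Then $\mathrm{Cap}_s=\Theta(s^{-d})$. The uniform measure gives the lower bound, and a partition into cells of diameter $s$ gives the upper bound. For small $\gamma$ and $\epsilon$, the optimal number of calls is therefore
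$$
\Theta\big(s^{-d}\gamma^{-2}\log(1/\epsilon)\big).
$$
These gates vary by a factor of up to $B=\exp(2/s^2)$. Bounds that depend polynomially on this ratio, as in [2, 20], are exponential in $s^{-2}$. Since $d_{\mathcal G}\le d+1$, the running time of the Incremental Booster is polynomial in $1/s$.

**Remark 4** On the unit ball, consider the softmax gates $\exp(\langle v,x\rangle+b)$ with $\|v\|\le R$. Up to a common factor, which affects neither the routers nor $N$, these are the Gaussian gates with $s^{-2}=R$. The uniform measure on an orthonormal basis and Jensen's inequality give, respectively,
$$
(1/d+e^{-R})^{-1}\le\mathrm{Cap}_s\le e^R.
$$
In high dimension, softmax localization therefore multiplies the number of boosting rounds by $\Theta(e^R)$. The same exponential rate appears in the size of coresets for attention [18].

## 5 DISCUSSION

We have characterized the gate classes for which mixtures of experts generalize independently of the number of experts. The focusing dimension that enters this characterization also determines how many examples and how many weak hypotheses are needed. Both upper bounds come from balancing all the gates with one normalizer, and both lower bounds come from the router of Lemma 1.

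Some questions remain. First, our two algorithms have different strengths. One makes the optimal number of calls, while the other runs in polynomial time with a nearly optimal sample. We do not know whether a single algorithm can do both for general gates. Second, the upper and lower bounds evaluate $N$ at scales that differ by a constant factor. This is immaterial in Theorem 8, but it could matter for a class whose dimension changes abruptly. Third, the lower bounds choose the experts after the gates and the margin. For constant gates, a fixed simple base class can be boosted faster [4], and it would be interesting to find the localized version of that result. Finally, our algorithms use margins. The convergence of the likelihood-based EM procedure of [20] is a separate question.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

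[2] W. Akretche, F. LeBlanc and M. Marchand. Tighter risk bounds for mixtures of experts. arXiv:2410.10397, 2024.

[3] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

[4] N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *STOC*, 2021.

[5] A. Azran and R. Meir. Data dependent risk bounds for hierarchical mixture of experts classifiers. *COLT*, 2004.

[6] P.L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inf. Theory*, 44(2):525–536, 1998.

[7] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[8] A. da Cunha, K.G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

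[9] I. Diakonikolas, D.M. Kane and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4):612–625, 2002.

[11] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[12] Y. Freund, R.E. Schapire, Y. Singer and M.K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[13] S. Ghosh, H. Nguyen and A. Rinaldo. Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

[14] A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, 28:255–273, 2002.

[15] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

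[16] M. Langberg and L.J. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.

[17] K.G. Larsen and M. Ritzert. Optimal weak to strong learning. *NeurIPS*, 2022.

[18] E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

[19] Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation with multiple sources. *NIPS*, 2008.

[20] R. Meir, R. El-Yaniv and S. Ben-David. Localized boosting. *COLT*, 2000.

[21] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

[22] S.J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109(2):517–522, 1990.

[23] R.E. Schapire, Y. Freund, P. Bartlett and W.S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686, 1998.

[24] R.E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.
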